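# One Successor Feature Can Be Worth Exponentially Many Q-Functions: Tight Limits of Knowledge Transfer in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers transfer reinforcement learning (RL) across tasks that share their dynamics and have rewards linear in $d$ features. Zhang et al. (2024) compared transfer from successor features (SFs) with transfer from Q-functions through two upper bounds whose leading terms differ by the discount factor $\gamma$. We determine how large the advantage of SFs can be. We construct deterministic environments in which generalized policy improvement (GPI) with one SF is optimal for every target task, while any rule that sees only exact source Q-functions needs $\Omega(2^d)$ source tasks.

We also find the minimax error of transfer from $n$ Q-functions when tasks come from an arbitrary common distribution. With $S$ states and $A$ actions, the error at an initial state is $(\log S/n)^{\alpha}$ for fixed $\gamma$, up to powers of $\log n$, where $\alpha=\min\{1/2,\log(1/\gamma)/\log A\}$. The lower bound holds in environments that one SF solves exactly, so the separation is essentially the largest possible.

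## 1 Introduction

An RL agent often has to solve many tasks in one environment. Solving each from scratch is expensive, so the agent stores a summary of every solved task and reuses it when the reward changes. A deep Q-network (DQN) stores the task's optimal Q-function. The SF framework (Dayan, 1993; Barreto et al., 2017) stores the discounted sum of reward features under the task's optimal policy, and combines the stored policies by GPI.

Zhang et al. (2024) give a theoretical comparison of these summaries. Let $\delta$ be the distance from the target's reward vector to the nearest source, and let $\phi_{\max}$ bound the feature norm. Apart from training error, their Theorems 3 and 4 bound the transfer error by
$$\frac{2\gamma}{1-\gamma}\phi_{\max}\delta\quad\text{for SF-DQN},\qquad \frac{2}{1-\gamma}\phi_{\max}\delta\quad\text{for DQN}.$$

**Focus of this paper.** These are upper bounds for two particular rules, so they do not show that SFs hold more useful information. Indeed, by Lemma 9 of that paper, following the greedy policy of the nearest source already meets the first bound without SFs. We ask how many Q-functions, used in the best possible way, are needed to replace one SF. An SF consists of $d$ scalar value functions, which suggests an answer near $d$. The answer is exponentially larger.

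**Contributions.**

**(C1) An exponential separation between SFs and Q-functions.** In the error metric of Zhang et al., one SF can give zero error where every rule based on Q-functions has constant error until it has $\Omega(2^d)$ sources. An upper bound matches the construction up to a constant factor for fixed $\gamma$.

**(C2) The minimax rate of transfer from Q-functions.** For the error at an initial state, we determine the dependence on the number of sources, the number of states and the horizon, up to powers of $\log n$ and $\gamma$. The exponent changes form at $\gamma=A^{-1/2}$.

**(C3) A limit on the worst-case advantage of SFs.** For $\gamma\ge A^{-1/2}$, no rule based on SFs has a better worst-case exponent in $n$ than the best rule based on Q-functions.

### 1.1 Related Works

**Successor features versus value functions.** Barreto et al. (2017; 2018) proved distance-based guarantees for GPI, and Zhang et al. (2024) added the comparison with DQN. Borsa et al. (2019) contrast GPI with universal value function approximators, which fit Q-values across tasks. Lehnert & Littman (2020) show experimentally that state representations built from one task's values can transfer poorly. We know of no earlier lower bound that separates SFs from all uses of the source Q-functions.

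**Transfer from Q-functions.** Nemecek & Parr (2021), Adamczyk et al. (2023) and Vora & Zhang (2025) bound a target's values using solved tasks. The closest work to our upper bounds is Letcher et al. (2026), who fit a transition kernel to the Bellman equations of given Q-functions and plan in it. They prove that $S$ generic rewards identify a stochastic kernel and that one identifies a deterministic kernel. Their error bounds depend on the conditioning of the value matrix.

We use the same fit-and-plan approach, which is related to value equivalence (Grimm et al., 2020) and value-targeted regression (Ayoub et al., 2020). Our guarantees need no genericity, conditioning or identifiability, and Theorem 4 depends only logarithmically on $S$.

**Planning and online learning.** The exponent $\alpha$ also governs open-loop planning with $n$ simulator calls (Bubeck & Munos, 2010). Trees with hidden parts are a standard source of lower bounds (Kearns et al., 2002; Du et al., 2020). Our upper bound borrows the exponentiated gradient analysis of Kivinen & Warmuth (1997), online-to-batch conversion (Cesa-Bianchi et al., 2004), and the change of measure to uniform actions of Kearns et al. (1999).

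## 2 Preliminaries

**Markov decision process.** A Markov decision process (MDP) has $S$ states, $A\ge2$ actions, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. A task is a vector $w\in\mathbb R^d$ with reward $r_w(s,a,s')=\phi(s,a,s')^\top w$. The value functions of a policy $\pi$ are $V_w^\pi,Q_w^\pi$, and the optimal ones are $V_w^\star,Q_w^\star$. A policy is optimal if it is optimal at every state.

**Successor feature.** The SF of $\pi$ is
$$\psi^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t,s_{t+1})\ \Big|\ s_0=s,\ a_0=a\Big],$$
so $Q_w^\pi=(\psi^\pi)^\top w$. Given the SFs of $\pi_1,\dots,\pi_n$, GPI acts greedily on $\max_j\psi^{\pi_j}(s,a)^\top w$.

## 3 Problem Formulation and Algorithm

**Problem formulation.** There are source tasks $w_1,\dots,w_n$ and a target task $w$. A transfer rule knows the state and action sets, $\gamma$, $\phi$ and all task vectors, but not $P$. It returns a policy for $w$ without further interaction, and may use randomness and unlimited computation.

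- A **Q-rule** also receives $Q^\star_{w_1},\dots,Q^\star_{w_n}$ at all state-action pairs, or estimates of them.
- An **SF-rule** also receives an optimal policy for each source and its SF.

Q-rules include every method that fits a network across tasks to the source Q-values.

**Transfer error.** For a given initial state $s_0$, define
$$\mathcal E_\infty=\max_{s,a}\big(Q_w^\star-Q_w^\pi\big)(s,a),\qquad \mathcal E_0=V_w^\star(s_0)-V_w^\pi(s_0).$$
The first is the metric of Zhang et al. (2024).

### 3.1 Planning in a Model Fitted to Q-Functions

Each source Bellman equation is one linear measurement of $P(\cdot|s,a)$. Algorithm 1 fits these measurements and ignores residuals that the estimation error can explain.

**Algorithm 1.** The input is $(w_j,\widehat Q_j)_{j\le n}$, an accuracy $\xi$ and the target $w$. Set $\nu=\xi/H$.

1. For each $(s,a)$, let $p_1$ be uniform on the states. For $j=1,\dots,n$, compute
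$$\hat x_j(s')=\frac{r_{w_j}(s,a,s')+\gamma\max_{a'}\widehat Q_j(s',a')}{H},\qquad \delta_j=\frac{\widehat Q_j(s,a)}H-\langle p_j,\hat x_j\rangle,$$
$$z_j=\operatorname{sign}(\delta_j)\,(|\delta_j|-2\nu)_+,\qquad p_{j+1}(s')\propto p_j(s')\,e^{4z_j\hat x_j(s')}.$$
Set $\bar P(\cdot|s,a)=\frac1n\sum_{j=1}^np_j$.
2. Return a deterministic optimal policy for $r_w$ under $\bar P$.

## 4 Theoretical Results

### 4.1 Summary of Major Theoretical Findings

| Notation | Meaning |
|---|---|
| $S,A,d$ | Numbers of states, actions and features |
| $n$ | Number of source tasks |
| $H$ | $1/(1-\gamma)$ |
| $\Lambda$ | $\log_2(4n)$ |
| $\alpha$ | $\min\{1/2,\ \ln(1/\gamma)/\ln A\}$ |
| $\xi$ | Accuracy of the source Q-functions |

**(T1) For uniform error $\varepsilon H$, one SF can be worth order $S/\varepsilon$ Q-functions.** This occurs with $d\le\log_2S$, and no larger order is possible when $d\le S$ (Theorems 1 and 2).

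**(T2) For initial-state error $\varepsilon H$, one SF can be worth about $\varepsilon^{-1/\alpha}\ln S$ Q-functions, and no more** (Theorems 3 and 4). With nine actions and $\gamma=0.9$, the exponent $1/\alpha$ is about 21.

**(T3) The advantage depends on the environment.** In the worst case, SFs do not improve the exponent when $\gamma\ge A^{-1/2}$ (Theorem 5).

### 4.2 Assumptions

**Assumption 1.** The tasks $w_1,\dots,w_n,w$ are drawn in this order from a distribution $\mu$. Each is independent of the earlier tasks and of their estimated Q-functions.

The distribution is arbitrary. Our algorithms do not know $\mu$, and our lower bounds apply even to rules that do.

**Assumption 2.** Every task in the support of $\mu$ satisfies $r_w(s,a,s')\in[0,1]$ for all $(s,a,s')$.

**Assumption 3.** The estimates take values in $[0,H]$ and satisfy $\|\widehat Q_j-Q^\star_{w_j}\|_\infty\le\xi$.

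All lower bounds hold with exact inputs, that is, with $\xi=0$. In each hard family, only $P$ varies.

### 4.3 Main Theoretical Findings

#### 4.3.1 Exponential separation in the uniform error

Theorem 1 compares GPI with one source against the best Q-rule with many. Theorem 2 shows that its dependence on $S$ and $n$ is optimal.

**Theorem 1 (One SF versus exponentially many Q-functions).** Let $d\ge3$ and $\gamma\in(0,1)$. There are a set $\mathcal W\subset\mathbb R^d$ of $2^{d-1}$ tasks and a family of deterministic MDPs, with $d-1$ actions and $S=2^{d+1}+4(d-1)$ states, such that:

(a) In every member, GPI with the SF of any single policy has $\mathcal E_\infty=0$ for every $w\in\mathcal W$. This remains true if each value $\psi(s,a)^\top w$ has error less than $\gamma^2H/2$.

(b) For every $n$ there is a distribution $\mu$ on $\mathcal W$ such that every Q-rule has, in some member,
$$\mathbb E\,\mathcal E_\infty\ge\frac{\gamma^3H}{64}\min\Big\{1,\frac Sn\Big\}.$$
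If $n\le2^{d-2}$, the uniform distribution gives $\mathbb E\,\mathcal E_\infty\ge\gamma^3H/4$.

**Theorem 2 (Matching upper bound).** Let $\xi=0$. Choose any kernel under which the source Q-functions satisfy their Bellman optimality equations, and plan for $w$ in it. For every MDP and every $\mu$,
$$\mathbb E\,\mathcal E_\infty\le H\,\frac{S+d}{n+1}.$$

**Remark 1 (Normalization).** In Theorem 1, $\|\phi\|_2\le\sqrt2$ and $\|w\|_2\le\sqrt d$. Rescaling both to the unit ball divides the errors by at most $\sqrt{2d}$, and the number of sources remains exponential.

#### 4.3.2 The minimax rate at an initial state

The uniform error charges a rule for states it may never visit. The next two theorems remove this effect. The dependence on $S$ becomes logarithmic, and the rate in $n$ becomes slower.

**Theorem 3 (Lower bound where one SF suffices).** Let $A\ge2$, $\gamma\in(0,1)$, $n\ge1$ and $S\ge(4nA)^4$. There are a distribution $\mu$ and a family of MDPs, with $A$ actions and at most $S$ states, such that:

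(a) In every member, GPI with the SF of any optimal policy of any one source has $\mathcal E_0=0$ for every target in the support of $\mu$.

(b) Every Q-rule has, in some member,
$$\mathbb E\,\mathcal E_0\ge\frac{\gamma^3H}{24\Lambda^{3/2}}\min\Big\{1,\frac{\ln S}n\Big\}^{\alpha}.\tag{1}$$

If $\gamma\ge A^{-1/2}$, the MDPs are deterministic and $d\le A\Lambda\log_2S$. In that case (a) also tolerates errors in $\psi^\top w$ smaller than the right side of (1).

**Theorem 4 (Transfer via Algorithm 1).** Under Assumptions 1–3, for every MDP and every $s_0$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal E_0\le H\Lambda^2\Big(\frac{3A\ln(SA)}n\Big)^{\alpha}+8H^2\xi.\tag{2}$$

**Remark 2 (Tightness).** Suppose $\xi=0$ and $(4nA)^4\le S\le e^n$. Since $A^\alpha\le1/\gamma$, the two theorems give
$$\frac{\gamma^3}{24\Lambda^{3/2}}\ \le\ \frac{\inf_{\text{Q-rules}}\ \sup_{\text{MDP},\,\mu}\ \mathbb E\,\mathcal E_0}{H(\ln S/n)^\alpha}\ \le\ \frac{3\Lambda^2}{\gamma}.$$
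Both inequalities remain true when the supremum is restricted to instances that one SF solves exactly.

**Remark 3 (Ties).** The deterministic constructions use exact ties between values, so they do not conflict with the generic identifiability of Letcher et al. (2026). Suppose all rewards are perturbed by at most $\eta$, independently of $P$. The original Q-functions are then $\eta H$-accurate estimates, and the error of any policy changes by at most $2\eta H$. With $\xi=\eta H$, the lower bounds therefore persist up to an additive $2\eta H$.

#### 4.3.3 Limits of transfer with successor features

Theorem 5 shows that SF-rules also have hard instances at the exponent $\alpha$.

**Theorem 5 (Lower bound for SF-rules).** Let $\gamma\ge A^{-1/2}$ and $n\ge1$. There are a distribution $\mu$ and a family of deterministic MDPs, with $A$ actions, at most $14nA$ states and $d\le A\Lambda$, such that every SF-rule has, in some member,
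$$\mathbb E\,\mathcal E_0\ge\frac{\gamma^3H}{23\Lambda}\,n^{-\alpha}.$$

**Remark 4 (The DQN baseline).** Zhang et al. (2024) transfer Q-functions through $\max_jQ^\star_{w_j}$. This rule can fail even on a solved task. Take one state, two actions with features $e_1,e_2$, sources $w_1=e_1/2$ and $w_2=e_2$, and target $w=w_1$. The rule always selects the second action, so $\mathcal E_\infty=\gamma H/2$ although $\delta=0$. Their Theorem 4 thus needs a further condition when $n\ge2$. Our comparisons do not depend on a choice of baseline.

### 4.4 Technical Challenges, and Comparison with Existing Works

**Hiding a transition in low dimension.** With one feature per goal state, a separation is easy, but it is only linear in $d$. In low dimension, an action whose value is linear in $w$ is revealed by $d$ independent sources. We instead build pairs of actions whose optimal values agree on every task except one. The two actions attain these equal values through different features, so an SF distinguishes them. A second difficulty is to make one source guide GPI to the relevant pair, whatever ties its policy breaks.

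**Planning without identifying the kernel.** The fitted kernel is accurate only on optimal value functions, and only on average over tasks. The planner may visit exactly the states where its own task is predicted badly. We control this with trajectories that switch from the true kernel to the fitted one. At depth $\tau$, the choice of actions amplifies the average error by at most $A^{(\tau+1)/2}$, while discounting multiplies it by $\gamma^\tau$. Their balance gives $\alpha$.

## 5 Conclusions

The factor $\gamma$ between SF-DQN and DQN can be replaced by an exponential separation against every rule based on Q-functions, and we have determined the largest such separation up to logarithmic factors. The results concern zero-shot transfer from sampled tasks. They do not count the cost of learning the source functions or cover deliberately designed sources, and the upper bounds use tabular computation. Closing the logarithmic gap and allowing interaction with the target task remain open.

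# Appendix

Appendix A defines the basic construction. Appendices B–E prove the theorems, and Appendix F proves the lemmas. Each lower bound is proved on average over a random member of the family, drawn independently of the tasks. It therefore holds for some member.

## A Notations and Preliminary Results

Fix integers $q\ge2$ and $h,k,\ell\ge1$ with $A^\ell\ge h$. Fix $\rho,\beta\ge0$ with $\rho h+\beta\le1$. Let $\operatorname{dist}$ denote Hamming distance.

**Tasks.** A task is a pair $(u,i)\in[q]^h\times[k]$, encoded as
$$w_{(u,i)}=e_i\otimes\Big(1,\ (\mathbf 1\{u_t=c\})_{t\in[h],\,c\in[q-1]}\Big),\qquad d=k\big(1+h(q-1)\big).$$
Every function of the form $\sum_tf_t(u_t,i)$ is linear in $w_{(u,i)}$. All rewards below have this form, which defines $\phi$. The reward at a state is one minus its *cost*.

**Menus.** For every $v\in[q]^h$ and $b\in\{0,1\}^k$, the menu $M(v,b)$ is a complete $A$-ary tree of depth $\ell$, in which actions select children. Its leaves are absorbing and carry labels in $[h]$, with every label used. For task $(u,i)$, a leaf labelled $t$ has per-step cost
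$$\rho\operatorname{dist}(u,v)+\beta\,b_i\,\mathbf 1\{u_t=v_t\}.\tag{3}$$
All states other than leaves have cost zero.

**Gates.** For every $v$ there is a gate state $g_v$ with a hidden vector $\theta_v\in\{0,1\}^k$. Action 1 leads to the root of $M(v,\theta_v)$. Every other action leads to the root of $M(v,\mathbf 1-\theta_v)$.

All menus are present in every member of the family, and only the transitions out of gates depend on $\theta$. We will add states upstream of the gates, with fixed transitions.

**Lemma 1 (A Q-function reveals one bit).** For a task $(u,i)$:

(i) The least leaf cost in $M(v,b)$ is $\rho\operatorname{dist}(u,v)+\beta b_i\mathbf 1\{u=v\}$. Every leaf of $M(u,b)$ costs $\beta b_i$.

(ii) The function $Q^\star_{(u,i)}$ depends on $\theta$ only through $\theta_{u,i}$.

(iii) Let the entries of $\theta$ be independent fair bits. Condition on the tasks, and suppose the target $(u,i)$ is not a source. Then the policy of any Q-rule moves from $g_u$ to a menu with $b_i=1$ with probability $1/2$.

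## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take $q=2$, $k=\ell=1$, $h=A=d-1$, $\rho=0$ and $\beta=1$, and put $m=2^h$. Leaves with the same $(t,v_t,b)$ have equal costs, so we merge them. Before each gate, add an entry state whose actions all lead to that gate. There are $m$ entry states, $m$ gates, $2m$ menu roots and $4h$ leaves. Hence $S=4m+4h\le6m$.

(a) Fix a policy $\pi$ and a target $u$. We check that GPI takes an optimal action at every state.

- At leaves and entry states, all actions are equivalent.
- At a menu root, the next state is absorbing. Thus $Q^\pi_u=Q^\star_u$ there, and a suboptimal action loses $\gamma H$.
- At $g_v$ with $v\ne u$, all actions are optimal by Lemma 1(i).
- At $g_u$, Lemma 1(i) shows that later choices do not matter. Thus $Q^\pi_u=Q^\star_u$ there, and a suboptimal action loses $\gamma^2H$.

Errors below $\gamma^2H/2$ cannot make a suboptimal action greedy.

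(b) From an entry state, a leaf is reached at time 3. By Lemma 1(iii), applied from the entry state before $g_u$,
$$\mathbb E\,\mathcal E_\infty\ge\tfrac12\gamma^3H\cdot U,\qquad U=\Pr(\text{the target is not a source}).$$
If $n\le m/2$, the uniform distribution gives $U\ge1-n/m\ge1/2$. Otherwise, give mass $1/(2n)$ to each of $m-1$ tasks and the remaining mass to the last task. Then
$$U\ge\frac{m-1}{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac{3m}{16n},$$
using $m\ge4$. In both cases $U\ge\frac1{32}\min\{1,S/n\}$. ∎

**Proof of Theorem 2.** Let $P'$ be the chosen kernel, which exists because $P$ is a valid choice. Consider the pairs $(w',V)\in\mathbb R^{d+S}$ satisfying
$$\sum_{s'}(P'-P)(s'|s,a)\big(\phi(s,a,s')^\top w'+\gamma V(s')\big)=0\quad\text{for all }(s,a).$$
They form a linear space that contains every $(w_j,V^\star_{w_j})$. This is the span property of value equivalence (Grimm et al., 2020).

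If $(w,V_w^\star)$ lies in the span of the source pairs, then $Q_w^\star$ solves the Bellman optimality equation under $P'$. By uniqueness, planning under $P'$ returns a policy that is optimal under $P$.

Among $n+1$ vectors in $\mathbb R^{d+S}$, those outside the span of the others are linearly independent, so there are at most $d+S$ of them. By exchangeability, the target's pair is one of them with probability at most $(d+S)/(n+1)$. The error is always at most $H$. ∎

## C Proof of Theorem 3

Write $\kappa=\min\{1,\ln S/n\}$.

### C.1 The case $\gamma\ge A^{-1/2}$

Here $\gamma=A^{-\alpha}$. Use Appendix A with $q=A$, the uniform distribution on tasks, and
$$k=\min\{n,\lfloor\tfrac12\log_2S\rfloor\},\quad h=\lceil\log_A(2n/k)\rceil,\quad \ell=\lfloor\log_Ah\rfloor+1,\quad \beta=\frac1{3h},\quad\rho=2\beta.$$
Add a *prefix tree* whose states are the strings over $[A]$ of length at most $h$. Each action appends its own symbol. The empty string is $s_0$, and a string $v$ of length $h$ is the gate $g_v$.

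We have $1\le h\le\Lambda\le2n$, $A^h\le2nA$ and $h<A^\ell\le Ah$. The number of states is at most
$$2A^h(1+2^kA^\ell)\le(4nA)^22^k\le S,$$
and $d\le Akh\le A\Lambda\log_2S$. Every trajectory from $s_0$ reaches a leaf at time $h+1+\ell$. Its total discounted cost is the leaf cost times $\Gamma=\gamma^{h+1+\ell}H$.

(a) Let $(u',i')$ be the source. By Lemma 1(i), its least leaf cost reachable from $g_v$ is $\rho\operatorname{dist}(u',v)$. Every optimal source policy therefore appends $u'_t$ at every string of length $t-1$.

Let $(u,i)$ be the target, and suppose GPI is at $(u_1,\dots,u_{t-1})$. Taking action $a$ and then following the source policy leads to the gate
$$(u_1,\dots,u_{t-1},a,u'_{t+1},\dots,u'_h).$$
By (3), the target's leaf cost then lies in the interval
$$\rho\,\mathbf 1\{a\ne u_t\}+\rho\operatorname{dist}(u_{>t},u'_{>t})+[0,\beta].$$
Since $\rho=2\beta$, action $u_t$ beats every other action by at least $\beta\Gamma$ in the values $\psi^\top w$. By induction, GPI reaches $g_u$. There, by Lemma 1(i), it selects a menu with $b_i=0$, again with margin at least $\beta\Gamma$. Its cost is zero, which is optimal. The argument tolerates errors below $\beta\Gamma/2$.

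(b) There are $kA^h\ge2n$ tasks, so the target is not a source with probability at least $1/2$. On that event the returned policy is independent of $\theta_{u,i}$, by Lemma 1(ii). If it reaches a gate other than $g_u$, its leaf cost is at least $\rho$. If it reaches $g_u$, its expected leaf cost is $\beta/2$. Hence
$$\mathbb E\,\mathcal E_0\ge\frac{\beta\Gamma}4\ge\frac{\gamma^3H}{12h^{1+\alpha}}\Big(\frac k{2n}\Big)^\alpha,$$
where we used $\gamma^h\ge\gamma(k/2n)^\alpha$ and $\gamma^\ell\ge\gamma h^{-\alpha}$. Since $S\ge2^{12}$, we have $\lfloor\frac12\log_2S\rfloor\ge\frac12\ln S$, so $k/(2n)\ge\kappa/4$. With $\alpha\le1/2$ and $h\le\Lambda$, this proves (1). The right side of (1) is at most $\beta\Gamma/4$, which also proves the claim about errors in $\psi^\top w$.

### C.2 The case $\gamma<A^{-1/2}$

Here $\alpha=1/2$. Put
$$k=\min\{n,\lfloor\ln S/\ln(28n)\rfloor\},\qquad m=\lceil12n/k\rceil\le13n/k.$$
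Since $S\ge(28n)^2$ and $\ln(28n)\le2\Lambda$, we have $k/n\ge\kappa/(3\Lambda)$.

Let $Y=\{0,\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. The states are $s_0$ and the absorbing states $y\in Y^k$. Their number is $1+(2m+1)^k\le(28n)^k\le S$.

A task $(\sigma,i)$ is uniform on $\{\pm1\}^m\times[k]$ and is encoded as $(1,e_i\otimes\sigma)$. Its reward is $0$ at $s_0$ and $(1+\langle y_i,\sigma\rangle)/2$ at $y$.

Draw $\theta_1,\dots,\theta_k$ independently and uniformly from the sphere of radius $m^{-1/2}$ in $\mathbb R^m$. Then $\|\theta_i\|_1\le1$, so $\theta_i$ is the mean of a distribution on $Y$. At $s_0$, action 1 draws the $y_i$ independently with means $\theta_i$, and every other action draws them with means $-\theta_i$. For every policy,
$$Q^\pi_{(\sigma,i)}(s_0,a)=\tfrac{\gamma H}2\big(1\pm\langle\theta_i,\sigma\rangle\big),$$
with the plus sign for $a=1$. Thus $Q^\pi=Q^\star$, which proves (a).

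For (b), let $(\sigma,i)$ be the target and let $\zeta=2\pi(1|s_0)-1\in[-1,1]$. Then
$$\mathcal E_0=\tfrac{\gamma H}2\big(|\langle\theta_i,\sigma\rangle|-\zeta\langle\theta_i,\sigma\rangle\big).$$
The variable $X=\langle\theta_i,\sigma\rangle$ has $\mathbb EX^2=1/m$ and $\mathbb EX^4\le3/m^2$. Hölder's inequality gives $\mathbb E|X|\ge(3m)^{-1/2}$.

Let $\Pi$ project onto the span of the sign vectors of the sources with index $i$. The rule's input depends on $\theta_i$ only through $\Pi\theta_i$. By reflection symmetry, the conditional mean of $\theta_i$ given that input is $\Pi\theta_i$. Since $\sigma$ is independent of $\Pi\theta_i$,
$$\mathbb E[\zeta X]\le\big(\mathbb E\|\Pi\theta_i\|_2^2\big)^{1/2}=\frac{(\mathbb E\operatorname{rank}\Pi)^{1/2}}m\le\frac{\sqrt{n/k}}m\le(12m)^{-1/2}.$$
Using $\Lambda\ge2$, we conclude that
$$\mathbb E\,\mathcal E_0\ge\frac{\gamma H}{2\sqrt{12m}}\ge\frac{\gamma H}{25}\sqrt{\frac kn}\ge\frac{\gamma H\sqrt\kappa}{25\sqrt{3\Lambda}}\ge\frac{\gamma^3H\sqrt\kappa}{24\Lambda^{3/2}}.\qquad∎$$

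## D Proof of Theorem 4

For a task $w$, define
$$x_w^{s,a}(s')=\frac{r_w(s,a,s')+\gamma V_w^\star(s')}H\in[0,1],\qquad e_w(s,a)=\big|\langle(\bar P-P)(\cdot|s,a),\,x_w^{s,a}\rangle\big|,$$
and let
$$F_{\max}=\max_{s,a}\ \mathbb E_{w\sim\mu}\big(e_w(s,a)-4\nu\big)_+^2.$$

**Lemma 2 (Accuracy of the fitted kernel).** Over the source data, $\mathbb EF_{\max}\le3\ln(SA)/n$.

**Lemma 3 (Error propagation).** Fix the source data. For every integer $K\ge1$,
$$\mathbb E_w\,\mathcal E_0\le2H\sum_{\tau=0}^{K-1}(\tau+1)\gamma^\tau\Big(4\nu+\sqrt{A^{\tau+1}F_{\max}}\Big)+(2K+1)\gamma^KH.$$

**Proof of Theorem 4.** Let $\lambda=3A\ln(SA)/n$. If $\lambda\ge1$, then (2) follows from $\mathcal E_0\le H$. Otherwise take $K=\lceil\log_A(1/\lambda)\rceil$.

Lemma 2 and Jensen's inequality give $\mathbb E\sqrt{A^{\tau+1}F_{\max}}\le\sqrt{A^\tau\lambda}$. For $\tau<K$ we have $A^\tau\lambda<1$. Since $\gamma\le A^{-\alpha}$ and $\alpha\le1/2$,
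$$\gamma^\tau\sqrt{A^\tau\lambda}\le A^{-\alpha\tau}(A^\tau\lambda)^\alpha=\lambda^\alpha,\qquad \gamma^K\le\lambda^\alpha.$$
Using $\sum_{\tau\ge0}(\tau+1)\gamma^\tau=H^2$ in Lemma 3, we obtain
$$\mathbb E\,\mathcal E_0\le8H^3\nu+(K^2+3K+1)H\lambda^\alpha.$$
Finally, $\lambda>4/n$ gives $K+2\le\Lambda$, so $K^2+3K+1\le\Lambda^2$. Substituting $\nu=\xi/H$ proves (2). ∎

## E Proof of Theorem 5

Use the tasks and prefix tree of Appendix C.1 with $k=1$ and $h=\lceil\log_A(2n)\rceil$. Replace each menu $M(v,b)$ by a single state. There, action 1 leads to a common absorbing state, and every other action leads to an absorbing state whose reward for task $u$ is
$$\frac12+\frac{b-2\operatorname{dist}(u,v)}{4h}\in[0,1].$$
All remaining states, including the common absorbing state, share one feature vector and have reward $1/2$. There are at most $6A^h+1\le14nA$ states. Let the $\theta_v$ be independent fair bits.

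For a source $u'$, action 1 is strictly optimal at both successors of every gate $g_v$ with $v\ne u'$. All actions at such a gate therefore have the same SF, whatever $\theta_v$ is. Break all ties by the smallest action index. The source policy and its SF then depend on $\theta$ only through $\theta_{u'}$.

For a target $u$, the optimal value at $s_0$ is $H/2+\gamma^{h+2}H/(4h)$. A trajectory earns more than $H/2$ only if it passes from $g_u$ to the state with $b=1$. With probability at least $1/2$, the target is not a source. The returned policy is then independent of $\theta_u$, so it makes that passage with probability at most $1/2$. Hence
$$\mathbb E\,\mathcal E_0\ge\frac{\gamma^{h+2}H}{16h}\ge\frac{\gamma^3H(2n)^{-\alpha}}{16\Lambda}\ge\frac{\gamma^3H}{23\Lambda}\,n^{-\alpha}.\qquad∎$$

## F Proofs of the Lemmas

### F.1 Proof of Lemma 1

If $u\ne v$, some label $t$ has $u_t\ne v_t$, and the second term of (3) vanishes at that leaf. If $u=v$, it equals $\beta b_i$ at every leaf. This proves (i).

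Values inside menus do not depend on $\theta$. By (i), neither do the optimal action values at $g_v$ for $v\ne u$, and those at $g_u$ depend only on $\theta_{u,i}$. Upstream values are determined by the gate values. This proves (ii).

If $(u,i)$ is not a source, then (ii) makes the rule's input, and hence its policy, independent of $\theta_{u,i}$. Each action at $g_u$ leads to $b_i=1$ for exactly one value of this bit. This proves (iii). ∎

### F.2 Proof of Lemma 2

Fix $(s,a)$. Write $p=P(\cdot|s,a)$, $x_w=x_w^{s,a}$ and $y_j=\widehat Q_j(s,a)/H$. The Bellman equation gives $\langle p,x_w\rangle=Q_w^\star(s,a)/H$. By Assumptions 2 and 3, $\hat x_j\in[0,1]^S$ and
$$\|\hat x_j-x_{w_j}\|_\infty\le\nu,\qquad |y_j-\langle p,x_{w_j}\rangle|\le\nu.\tag{4}$$

*Step 1: cumulative loss.* By (4), $\langle p-p_j,\hat x_j\rangle$ is within $2\nu$ of $\delta_j$. Therefore $z_j\langle p-p_j,\hat x_j\rangle\ge z_j^2$. Hoeffding's lemma states that $\ln\mathbb Ee^{cX}\le c\,\mathbb EX+c^2/8$ for $X\in[0,1]$. It gives
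$$\mathrm{KL}(p\|p_{j+1})-\mathrm{KL}(p\|p_j)=-4z_j\langle p,\hat x_j\rangle+\ln\langle p_j,e^{4z_j\hat x_j}\rangle\le-4z_j\langle p-p_j,\hat x_j\rangle+2z_j^2\le-2z_j^2.$$
Since $\mathrm{KL}(p\|p_1)\le\ln S$, we obtain $\sum_jz_j^2\le\frac12\ln S$.

For a distribution $p'$ on states, define
$$f(p',w)=\big(|\langle p'-p,x_w\rangle|-4\nu\big)_+^2\in[0,1].$$
By (4), $|\langle p_j-p,x_{w_j}\rangle|\le|\delta_j|+2\nu$. Hence $f(p_j,w_j)\le z_j^2$, and $\sum_jf(p_j,w_j)\le\frac12\ln S$.

*Step 2: a new task.* Let $F(p')=\mathbb E_{w\sim\mu}f(p',w)$, which is convex in $p'$. The iterate $p_j$ is determined by the first $j-1$ sources and their estimates, and $w_j$ is independent of these. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\big[e^{-f(p_j,w_j)}\mid\text{past}\big]\le e^{-F(p_j)/2}.$$
Iterating gives $\mathbb E\exp\big(\sum_j[F(p_j)/2-f(p_j,w_j)]\big)\le1$. By Step 1 and convexity,
$$\mathbb E\exp\Big(\frac n2F\big(\bar P(\cdot|s,a)\big)\Big)\le\sqrt S.$$
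Summing over $(s,a)$ and applying Jensen's inequality gives $\exp(\frac n2\mathbb EF_{\max})\le AS^{3/2}$. Taking logarithms proves the lemma. ∎

### F.3 Proof of Lemma 3

Fix $w$. Let $\bar Q$ be its optimal Q-function under $\bar P$, and let $\pi$ be the returned greedy policy. Put
$$D(s)=\max_a|\bar Q(s,a)-Q_w^\star(s,a)|\le H,$$
and let $\pi'(s)$ be an action attaining this maximum.

Greediness gives $V_w^\star(s)-Q_w^\star(s,\pi(s))\le2D(s)$. Unrolling $K$ steps under $\pi$ and $P$ yields
$$\mathcal E_0\le2\sum_{t=0}^{K-1}\gamma^t\,\mathbb E_{\pi,P}D(s_t)+\gamma^KH.\tag{5}$$
Subtracting the Bellman equations of $\bar Q$ and $Q_w^\star$ gives
$$D(s)\le He_w(s,\pi'(s))+\gamma\sum_{s'}\bar P(s'|s,\pi'(s))\,D(s').$$
Let $\mathbb E^{(t)}$ refer to the process that starts at $s_0$, follows $(\pi,P)$ before time $t$, and follows $(\pi',\bar P)$ from time $t$ on. Iterating the last inequality gives
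$$\gamma^t\,\mathbb E_{\pi,P}D(s_t)\le H\sum_{\tau=t}^{K-1}\gamma^\tau\,\mathbb E^{(t)}e_w(s_\tau,a_\tau)+\gamma^KH.\tag{6}$$

Let $\omega_{t,\tau}$ be the law of $(s_\tau,a_\tau)$ under the same sequence of kernels with uniformly random actions. This law does not depend on $w$. Each trajectory $(s_0,a_0,\dots,s_\tau,a_\tau)$ is at most $A^{\tau+1}$ times as likely in the process above as under uniform actions. Therefore
$$\mathbb E_w\mathbb E^{(t)}\big(e_w(s_\tau,a_\tau)-4\nu\big)_+^2\le A^{\tau+1}\sum_{s,a}\omega_{t,\tau}(s,a)\,\mathbb E_w\big(e_w(s,a)-4\nu\big)_+^2\le A^{\tau+1}F_{\max}.$$
By Cauchy–Schwarz,
$$\mathbb E_w\mathbb E^{(t)}e_w(s_\tau,a_\tau)\le4\nu+\sqrt{A^{\tau+1}F_{\max}}.$$
Average (5) and (6) over $w$ and substitute this bound. Each $\tau$ occurs for $\tau+1$ values of $t$, and the remainder terms sum to $(2K+1)\gamma^KH$. ∎
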